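# On the optimality of higher-order spectral clustering under motif-closure block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order spectral clustering rests on the belief that communities can reside in the motifs of a network rather than in its edges. A block model with independent edges cannot express this belief. We study a block model in which pairs of nodes are examined in waves, and each pair responds, with a community-dependent strength, to the motifs that it would complete. The network may be weighted or sparse. We assume that each motif is an edge or is 2-connected, that the motifs are polynomially abundant, and that the number of waves diverges and is $o(\log n)$. Each motif $H$ carries a signal $\beta_H$, and we prove that these signals add in squares: up to $o(n)$, the network holds as much information about the communities as a Gaussian matrix with signal-to-noise ratio $\theta^2=\sum_H\beta_H^2$. With two communities, recovery better than chance is possible if and only if $\theta>1$. Spectral clustering with a data-driven combination of centered motif adjacency matrices attains this threshold, with limiting misclustering rate $\Phi(-\sqrt{\theta^2-1})$. In particular, for every 2-connected motif there are networks whose communities that motif recovers with arbitrarily small error, while no eigenvector of the centered adjacency matrix correlates with them.

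## 1 Introduction

Community detection asks for a partition of the nodes of a network into groups that behave alike. Most methods look for groups with many internal edges. Higher-order methods look for groups with many copies of a small subgraph, called a *motif*. The best known of them is *higher-order spectral clustering* (Benson et al., 2016), which replaces the adjacency matrix by a matrix of motif counts.

Guo, Zhang and Chang (2022) asked when this replacement helps. They compared upper bounds on the errors of triangle-based and edge-based spectral clustering under a weighted stochastic block model (WSBM). They ended by calling for a treatment of other motifs, and for a generative model that truly contains higher-order structure. Such a model matters because the edges of a WSBM are independent given the communities, so its motifs only reflect its edge distributions. Three questions arise once the motifs carry a signal of their own. How much information does a motif contain? How do several motifs combine? And does higher-order spectral clustering succeed whenever some method does?

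We answer these questions for a *motif-closure block model*. The pairs of nodes are examined in random waves. When its turn comes, a pair is biased by the copies of motifs that it would complete, as in triadic closure, and the bias depends on the communities of the nodes involved. We allow any finite family of motifs that are edges or 2-connected graphs, provided that they are polynomially abundant. The number of waves must diverge and be $o(\log n)$. Write $\beta_H$ for the normalized community signal of the motif $H$, and put $\theta^2=\sum_H\beta_H^2$. We obtain the following results.

1. Up to a vanishing spectral norm, the centered matrix of $H$ is its counterpart in a network without communities, plus $\beta_H$ times the community matrix, plus a constant matrix. The signals of the other motifs do not enter (Theorem 1).
2. Every linear combination of these matrices has an explicit spectral phase transition. The best combination has signal $\theta$, and it can be found from the data when $\theta>1$ (Theorem 2).
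3. The mutual information between the communities and the whole network equals, up to $o(n)$, that of a Gaussian matrix with signal-to-noise ratio $\theta^2$ (Theorem 3).

For two communities it follows that the exact threshold for recovery is
$$\sum_H\beta_H^2=1,$$
and that higher-order spectral clustering attains it. If the edge is the only motif, this is the usual Kesten–Stigum threshold. A motif on $v$ nodes has order $n^v$ copies, all built from the same $\binom n2$ dependent variables. They nevertheless contribute as if each copy were observed independently.

Subsection 1.1 discusses earlier work. Section 2 defines the model and the algorithm, and Section 3 states the results. Section 4 discusses the method and its limits, and Section 5 concludes. All proofs are in the Supplementary Material.

### 1.1 Related works

Motif adjacency matrices were proposed by Benson et al. (2016) and Tsourakakis et al. (2017). Ge et al. (2021) proposed mixing edge and triangle information. The closest statistical analyses are those of Guo et al. (2022) and Paul et al. (2023); the latter superimposes random triangles on a block model. Both give upper bounds on the misclustering rate. With independent edges and more than $\sqrt n$ communities, motif counts can beat the Kesten–Stigum threshold (Carpentier et al., 2025). That mechanism differs from ours, since here the number of communities is fixed.

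For block models with dependent edges, Schweinberger (2020) and Yuan and Qu (2021) proved the consistency of likelihood methods. Our model borrows the idea of examining pairs in a hidden order from Fellows (2018). Centered triangle counts were used by Bubeck et al. (2016) to detect geometry. Bok et al. (2026) use them to detect a planted geometric subgraph, and van der Poel et al. (2026) study the spectral recovery of a planted triangle-dense subgraph. We know of no earlier exact recovery threshold for dependence generated by general motifs.

For independent edges, Deshpande et al. (2017) proved the equivalence of the two-community block model with a Gaussian model, and solved the latter; see also Lelarge and Miolane (2019). We use their solution. The spectral transition in Theorem 2 has the form found by Baik et al. (2005), and we deduce it by the resolvent argument of Benaych-Georges and Nadakuditi (2011). Other technical debts are recorded in Section 4.

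## 2 Framework

The nodes are $1,\dots,n$, and $e$ denotes a pair of nodes. We identify a graph $G$ with its edge set. Its rank $\operatorname{rk}(G)$ is the number of nodes it covers minus its number of components. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We put $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and $\Phi$ is the standard normal distribution function.

**Communities.** The labels $g_1,\dots,g_n$ are independent and uniform on $\{1,\dots,K\}$, with $K\ge2$. Let
$$S_{ij}=K\,\mathbf 1(g_i=g_j)-1 .$$
Then $S/n=UU^\top$, where the $i$th row of $\sqrt n\,U\in\mathbb R^{n\times(K-1)}$ is the vertex indexed by $g_i$ of a regular simplex. These rows are independent, with mean zero and identity covariance. For $K=2$ we write $S=\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^n$, and the misclustering rate is
$$L(\hat\sigma,\sigma)=\min_{\pm}\tfrac1n\#\{i:\hat\sigma_i\ne\pm\sigma_i\}.$$

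**Weights.** Let $\nu$ be a baseline law for the weight $W_e$ of a pair. Let $\phi$ be a known score function with
$$\int\phi\,d\nu=0,\qquad\int\phi^2\,d\nu=1,\qquad|\phi|\le B .$$
All three of $\nu,\phi,B$ may depend on $n$. Put $X_e=\phi(W_e)$ and $X_G=\prod_{e\in G}X_e$. An *unweighted* network of density $p\le1/2$ corresponds to $\nu=\mathrm{Bernoulli}(p)$, $\phi(w)=(w-p)/\sqrt{p(1-p)}$ and $B=\sqrt{(1-p)/p}$.

**Motifs.** Let $\mathcal H$ be a finite family of non-isomorphic graphs, consisting of the single edge $K_2$ and of 2-connected graphs. The motif $H$ has $v_H$ nodes and $e_H$ edges, and $v_*,e_*$ are the largest of these numbers. A *copy* is a subgraph $F$ of the complete graph on the nodes that is isomorphic to some $H\in\mathcal H$. Let $C_F$ be the $n\times n$ matrix whose $(i,j)$ entry is one if $i\ne j$ are both nodes of $F$, and zero otherwise. Let $D_H$ be the number of copies of $H$ containing two given nodes, and put
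$$\omega_H=(nD_H)^{-1/2}\asymp n^{-(v_H-1)/2}.$$
Each motif has two real parameters: an overall closure strength $\gamma_H$ and a community signal $\beta_H$. Either may be zero. A copy inherits the constants of its motif, and its closure strength is
$$a_F=\gamma_F+\beta_FS_F,\qquad S_F=\sum_{i<j\text{ nodes of }F}S_{ij}.\tag{2.1}$$

**The model.** Each pair receives an independent uniform time $\tau_e\in(0,1)$ and belongs to wave $\lceil J\tau_e\rceil\in\{1,\dots,J\}$. At the start of wave $j$, define
$$h^{(j)}_e=\sum_{F\ni e}\omega_Fa_F\,X_{F-e}\,\mathbf 1(\text{all pairs of }F-e\text{ are in waves before }j).\tag{2.2}$$
For $e$ in wave $j$ put $h_e=h_e^{(j)}$, and let $\bar h_e$ be $h_e$ truncated to $[-1/(2B),1/(2B)]$. Given the labels, the times and the earlier waves, the weights of wave $j$ are independent, with
$$W_e\sim(1+\bar h_e\phi)\,\nu .\tag{2.3}$$
Thus $X_e$ has conditional mean $\bar h_e$. Only $W$ is observed.

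Throughout, $K$, $\mathcal H$, $\beta$ and $\gamma$ are fixed as $n\to\infty$. Let $\rho$ be the maximum of $|G|/\operatorname{rk}(G)$ over the nonempty subgraphs $G$ of the motifs. We make two assumptions.

* **(A1)** $B^{2\rho}\le n^{1-\delta}$ for some fixed $\delta\in(0,1)$.
* **(A2)** $J\to\infty$ and $J=o(\log n)$.

For unweighted networks, (A1) holds if $np^\rho\ge n^\delta$. This says that a node lies, in expectation, in polynomially many copies of each subgraph of a motif. For triangles it allows $p\ge n^{-2/3+\eta}$ with any fixed $\eta>0$.

**Remark 1.** Take $\mathcal H=\{K_2\}$, let $\nu$ mix an atom at zero with a law of positive weights, and let $\phi$ be the standardized indicator of $\{w>0\}$. This gives the WSBM of Guo et al. (2022), with random labels and a signal on the critical scale. For $K=2$ and the triangle, the choice $\gamma_H=\beta_H$ gives triadic closure inside the communities and none across them.

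**Remark 2.** The parameters need not be small. For $v_H\ge4$, the interaction $\omega_H$ exceeds the scale $n^{-(v_H-2)}$ of dense exponential random graph models (Chatterjee and Diaconis, 2013) by a power of $n$.

**The algorithm.** Define the *centered motif adjacency matrices* and their combinations by
$$T_H=\omega_H\sum_{F\cong H}X_FC_F,\qquad M_b=\Pi\Big(\sum_{H\in\mathcal H}b_HT_H\Big)\Pi,\qquad\|b\|_2=1.\tag{2.4}$$
For the edge, $T_{K_2}=X/\sqrt n$ is the centered adjacency matrix. For the triangle, $T_H$ is proportional to the entrywise product of $X$ and $X^2$.

> **Algorithm 1.** Higher-order spectral clustering with several motifs.
>
> *Input:* $W$, $\phi$, $\mathcal H$ and $K$.
>
> 1. **Motif matrices.** Compute $T_H$ for each $H\in\mathcal H$.
> 2. **Combination.** Let $\hat b$ maximize $\lambda_1(M_b)$ over a $(1/\log n)$-net of the unit sphere.
> 3. **Eigen-decomposition.** Let $\hat U$ hold the $K-1$ leading unit eigenvectors of $M_{\hat b}$.
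>
> *Output:* the embedding $\hat U$ and, for $K=2$, the signs $\hat\sigma$ of its entries.

The algorithm runs in polynomial time. It uses neither the times nor $\beta$ and $\gamma$. The next lemma identifies the matrix that will serve as the population version of $T_H$.

**Lemma 1.** *Except with probability smaller than every power of $1/n$, for all $H\in\mathcal H$,*
$$\Big\|\omega_H^2\sum_{F\cong H}C_F-\frac{\mathbf 1\mathbf 1^\top}n\Big\|+\Big\|\omega_H^2\sum_{F\cong H}S_FC_F-\frac Sn\Big\|=O\Big(\frac{\log n}{\sqrt n}\Big).$$

## 3 Theoretical analysis

Limits of random quantities are in probability.

### 3.1 Higher-order spectral clustering

The first theorem separates signal from noise for all motifs at once.

**Theorem 1.** *Assume (A1) and (A2). The network can be coupled with a network $W^0$ of independent $\nu$-distributed weights, independent of $g$, so that the matrices $T^0_H$ of $W^0$ satisfy*
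$$\Big\|T_H-T_H^0-\frac{\gamma_H\mathbf 1\mathbf 1^\top+\beta_HS}{n}\Big\|\to0\qquad\text{for every }H\in\mathcal H.\tag{3.1}$$

Only the parameters of $H$ appear in (3.1), even if $H$ contains another motif or is contained in one. The next theorem gives the exact performance of every combination.

**Theorem 2.** *Assume (A1) and (A2). Fix a unit vector $b$, and put $\theta_b=\sum_Hb_H\beta_H$ and $\theta=\|\beta\|_2$.*

*(a) If $\theta_b\le1$, then $\lambda_1(M_b)\to2$. If $|\theta_b|\le1$, then $\max_x\|U^\top x\|_2\to0$, where $x$ ranges over all unit eigenvectors of $M_b$.*

*(b) If $\theta_b>1$, the $K-1$ largest eigenvalues of $M_b$ tend to $\theta_b+1/\theta_b$, and $\lambda_K(M_b)\to2$. The matrix $\hat U$ of leading eigenvectors satisfies $U^\top\hat U\hat U^\top U\to(1-\theta_b^{-2})I$. For $K=2$, its signs satisfy*
$$L(\hat\sigma,\sigma)\to\Phi\Big(-\sqrt{\theta_b^2-1}\Big).\tag{3.2}$$

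*(c) If $\theta>1$, then $\hat b\to\beta/\theta$ in Algorithm 1, and the conclusions of (b) hold for $M_{\hat b}$ with $\theta$ in place of $\theta_b$.*

### 3.2 Comparison with all other methods

For $u\ge0$, consider the Gaussian observations $Y^{(u)}_{ij}=\sqrt{u/n}\,S_{ij}+\zeta_{ij}$, $i<j$, where the $\zeta_{ij}$ are independent standard normal variables. Write $\mathrm I(\cdot\,;\cdot)$ for mutual information, and put $\mathcal I_n(u)=\mathrm I(g;Y^{(u)})$.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) Both $\mathrm I(g;W)$ and $\mathrm I(g;W,\tau)$ equal $\mathcal I_n(\theta^2)+o(n)$.*

*(b) If $K=2$ and $\theta\le1$, then $L(\hat\sigma,\sigma)\to1/2$ for every estimator $\hat\sigma$, even one that knows the times and all parameters.*

Theorems 2(c) and 3(b) together give the main conclusion.

**Corollary 1.** *Assume (A1), (A2) and $K=2$. Some estimator has a misclustering rate bounded away from $1/2$ with high probability if and only if $\sum_H\beta_H^2>1$. In that case Algorithm 1 is such an estimator.*

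### 3.3 Comparison with edge-based spectral clustering

Edge-based spectral clustering is the case $b_{K_2}=1$ of Theorem 2. Table 1 compares the methods. Its entries are exact limits.

**Table 1.** Two communities, under (A1) and (A2), with all $\beta_H\ge0$.

| Input | Leading eigenvector correlates with $\sigma$ iff | Misclustering rate in that case |
|---|---|---|
| Edges | $\beta_{K_2}>1$ | $\Phi(-(\beta_{K_2}^2-1)^{1/2})$ |
| One motif $H$ | $\beta_H>1$ | $\Phi(-(\beta_H^2-1)^{1/2})$ |
| Best combination | $\theta>1$ | $\Phi(-(\theta^2-1)^{1/2})$ |

Two consequences stand out. First, one motif cannot replace another. Suppose that only $\beta_{H_0}$ is nonzero. Then $T_{H_0}$ achieves an arbitrarily small error when $\beta_{H_0}$ is large, but no eigenvector of any fixed combination of the other matrices correlates with the communities. Second, motifs can succeed together where each fails alone. This happens, for example, when the edge and the triangle both have signal $0.8$.

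The matrices used in practice are not centered. For an unweighted network, the usual motif adjacency matrix, counting copies that need not be induced, is $W^H=\sum_{F\cong H}(\prod_{e\in F}W_e)C_F$. Put
$$\bar W^H=W^H-p^{e_H}D_H(\mathbf 1\mathbf 1^\top-I),\qquad d(G)=n^{\operatorname{rk}(G)}p^{|G|}.$$

**Proposition 1.** *Assume (A1) and (A2), and let the network be unweighted with $p\le1/2$. Fix $H\in\mathcal H$ and $\eta>0$.*

*(a) If $d(H)\le n^{-\eta}d(G)$ for every nonempty $G\subsetneq H$, then $\|z_n\bar W^H-T_H\|\to0$ for some deterministic $z_n>0$.*

*(b) If $np\le n^{-\eta}d(G)$ for every $G\subseteq H$ with at least two edges, then $\|\Pi(z_n\bar W^H-T_{K_2})\Pi\|\to0$ for some deterministic $z_n>0$.*

For the triangle, case (a) covers $p=n^{-a}$ with $1/2<a<2/3$. There $\Pi\bar W^H\Pi$ attains the threshold of Corollary 1 when the only community signal is a positive $\beta_H$. Case (b) covers $a<1/2$. There the uncentered matrix behaves like the adjacency matrix and misses the triangle signal.

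## 4 Discussions

**Methodology.** In this model each motif should be weighted in proportion to its signal, and the top eigenvalue finds these weights without labels. In dense networks it is essential to center the edges before multiplying them.

**Theory.** The proofs rest on three ideas. First, the wave structure turns a moment of the model into a sum of moments of independent variables, with $n^{o(1)}$ additional copies inserted. One inequality for graph ranks bounds all of these terms. Counting forwards and backwards, as in that inequality, is familiar from norm bounds for graph matrices (Ahn et al., 2016; Jones et al., 2021).

Second, the exact spectral edge of the noise comes from walks that never use the same copy twice in a row. This adapts the encoding of Füredi and Komlós (1981) and the non-backtracking method of Bordenave and Collins (2019) and Benaych-Georges et al. (2020).

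Third, we reveal the network in time order while withdrawing a Gaussian observation, at a rate that keeps the total information constant.

**Extensions.** Our results do not cover motifs with a cut vertex, such as the wedge. Nor do they cover the process in which every pair has its own wave, since the expansion needs $J=o(\log n)$. Theorem 3 uses the pairwise form of (2.1). For $K\ge3$ we identify the mutual information and the spectral threshold, but we do not claim that the spectral threshold is optimal. For $K=2$ the optimality concerns the threshold, and we do not claim that the rate (3.2) is the smallest possible.

## 5 Conclusion

We have analyzed a network model in which communities act through the closure of motifs. Under (A1) and (A2), the signals of edges and 2-connected motifs add in squares. With two communities, higher-order spectral clustering beats chance whenever any method does. This includes networks whose centered adjacency matrix has no eigenvector correlated with the communities.

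---

# SUPPLEMENTARY MATERIAL

## A. Proof of main results

### Preliminaries

Positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Put
$$\varepsilon=n^{-c_0},\qquad c_0=\frac{\delta}{24(1+e_*)}.$$
In these preliminaries $g$ is fixed. The estimates are uniform in $g$, because they use only that the $a_F$ are bounded. All lemmas are proved in Section B.

**Double covers.** Consider a list $G_1,\dots,G_m$ of nonempty subgraphs of copies, with union $\Omega$. Let $m_e$ be the number of members containing $e$. The list is a *double cover* if $m_e\ge2$ for all $e\in\Omega$. Two members are *twins* if they share edges with each other and with no other member. In a double cover, twins are equal.

**Lemma 2.** *For a double cover, put $\Delta=\sum_s\operatorname{rk}(G_s)-2\operatorname{rk}(\Omega)$.*

*(a) We have $\sum_{e\in\Omega}(m_e-2)\le\rho\Delta$. Hence $\Delta\ge0$ and, by (A1),*
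$$n^{\operatorname{rk}(\Omega)}\prod_sn^{-\operatorname{rk}(G_s)/2}\prod_{e\in\Omega}B^{m_e-2}\le n^{-\delta\Delta/2}.\tag{A.1}$$

*(b) If all but $m_0$ members are whole copies, and $k$ of these copies are not twins, then $\Delta\ge(k-e_*m_0)/(3(1+e_*))$.*

**A reference law.** Under $\mathbb P_0$, each pair independently carries variables $(\tau_e,\tau'_e,R_e,W_e,W^0_e)$. The first four are independent: $\tau_e$ and $\tau_e'$ are uniform, $R_e\sim\mathrm{Bernoulli}(\varepsilon)$, and $W_e\sim\nu$. If $R_e=0$ then $W^0_e=W_e$, and otherwise $W_e^0$ is a fresh draw from $\nu$. Put $X^0_e=\phi(W_e^0)$ and $\xi_e=R_eX_e/\varepsilon$. Then
$$\mathbb E_0\xi_e=0,\qquad\mathbb E_0\xi_eX_e=1,\qquad\mathbb E_0\xi_eX_e^0=0,\qquad\mathbb E_0X_eX^0_e=1-\varepsilon.\tag{A.2}$$

Let $\check h_e$ be $h_e$ truncated to $[-\varepsilon/B,\varepsilon/B]$. Let $\mathbb P'$ have density $\prod_e(1+\check h_e\xi_e)$ with respect to $\mathbb P_0$. Under $\mathbb P'$, given the times and the earlier waves, the pairs of a wave are independent, with $W_e\sim(1+\check h_e\phi)\nu$ and $W_e^0\sim\nu$. So $W$ follows our model with a lower truncation level, and $W^0$ has independent $\nu$-distributed entries.

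Removing the truncation gives a signed functional,
$$\tilde{\mathbb E}f=\mathbb E_0\Big[f\prod_e(1+h_e\xi_e)\Big]=\sum_\Gamma\mathbb E_0[f\Lambda_\Gamma],\qquad\Lambda_\Gamma=\prod_{(F,e)\in\Gamma}\omega_Fa_F\chi_{F,e}\,\xi_eX_{F-e}.\tag{A.3}$$
Here $\Gamma$ ranges over sets of copies $F$, each with a marked edge $e\in F$, such that the marked edges are distinct. The indicator $\chi_{F,e}$ says that all pairs of $F-e$ are in earlier waves than $e$. We call the members of $\Gamma$ *inserted copies*. For $F\cong H$, put $\kappa_H=\mathbb E_0\sum_{e\in F}\chi_{F,e}$. Since $J\to\infty$, we have $\kappa_H\to1$.

Let $\mathbf F=(F_1,\dots,F_m)$ be a list of copies with connected union, and put $Z_e=1+|X_e|+|X_e^0|$. A *term on $\mathbf F$* is a function $\psi$ of the variables on the edges of $\mathbf F$ with two properties:

* $|\psi|\le C^m\prod_s\omega_{F_s}\prod_{e\in F_s}Z_e$;
* $\psi$ is a linear form in $(X_e,X_e^0)$ for each $e$ covered exactly once by $\mathbf F$.

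The *joint list* consists of $\mathbf F$ and the copies in $\Gamma$.

**Lemma 3.** *Let $m\le n^{o(1)}$, and let $\psi$ be a term on $\mathbf F$.*

*(a) $\mathbb E_0[\psi\Lambda_\Gamma]=0$ unless $(\mathbf F,\Gamma)$ is admissible. This means that the joint list is a double cover, the inserted copies are distinct, each is linked to $\mathbf F$ by a chain of edge-sharing members, and $|\Gamma|\le m(1+e_*)^J$. In that case, with products over the joint list,*
$$|\mathbb E_0[\psi\Lambda_\Gamma]|\le w(\mathbf F,\Gamma):=C^{m+|\Gamma|}\varepsilon^{-|\Gamma|}\prod_F\omega_F\prod_eB^{m_e-2}.$$

*(b) Consider the admissible $(\mathbf F,\Gamma)$ in which no inserted copy is a twin and at least $k$ of the $m$ members of $\mathbf F$ are not twins. The sum of their weights $w(\mathbf F,\Gamma)$ is at most $n^{1+o(m)}\varepsilon^{4k}$.*

Say that $f$ has *complexity at most $d$* if, for each value of the times, it is a sum of functions of at most $d$ pairs each, whose supremum norms add up to at most $n^d$.

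**Lemma 4.** *(a) The event $\max_{e,j}|h_e^{(j)}|>\varepsilon/B$ has negligible $\mathbb P'$-probability. Consequently, the laws of $(\tau,W)$ under the model and under $\mathbb P'$ are at negligible total variation distance.*

*(b) If $f$ has bounded complexity, then $\mathbb E'f-\tilde{\mathbb E}f$ is negligible.*

*(c) The probability bound in (a) also holds when (2.2) is evaluated on $W$ with $\tau'$ in place of $\tau$.*

The last lemma describes the noise. Let $\mu$ be the semicircle law on $[-2,2]$, and put $[A]=\frac1n\sum_i\max_j|A_{ij}|$.

**Lemma 5.** *Fix a unit vector $b$, and let $M^0=\sum_Hb_HT_H^0$ and $\bar M=\Pi M^0\Pi$. With probability tending to one, $\|M^0\|\le C$ and $\|\bar M\|\le2+o(1)$. For every $f$ continuous on a neighborhood of $[-2,2]$,*
$$\Big[f(\bar M)-\Big(\int f\,d\mu\Big)I\Big]\to0.\tag{A.4}$$

### Proof of Theorem 1

By Lemma 4(a) we may work under $\mathbb P'$. The law of $W^0$ given $g$ does not depend on $g$. Put
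$$\mathcal D=\omega_H\sum_{F\cong H}\big(X_F-X_F^0-\kappa_H\omega_Ha_F\big)C_F .$$
By Lemma 1 and $\kappa_H\to1$, it suffices to show that $\|\mathcal D\|\to0$.

Fix $r$. Expand $\operatorname{tr}\mathcal D^{2r}$ over lists $F_1,\dots,F_{2r}$, and apply (A.3). The coefficient $\operatorname{tr}(C_{F_1}\cdots C_{F_{2r}})$ is bounded, and it vanishes unless the union is connected.

**Step 1: Cancellation.** Call position $s$ *isolated* if $F_s$ shares no edge with the copy at any other position, nor with an inserted copy other than $F_s$ itself. Inserting or deleting a marked version of such an $F_s$ does not change the set of isolated positions. The variables on $F=F_s$ occur in no other factor. Summing over the marked versions of $F$, including none, therefore produces the factor
$$\mathbb E_0\Big[\big(X_F-X_F^0-\kappa_H\omega_Ha_F\big)\Big(1+\omega_Ha_F\sum_{e\in F}\chi_{F,e}\xi_eX_{F-e}\Big)\Big].$$
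It is zero by (A.2). So we may discard all configurations that have an isolated position.

**Step 2: The remaining configurations.** Split each factor into $\omega_H(X_F-X^0_F)$ and $-\kappa_H\omega_H^2a_F$. List $F$ once for the first part and twice for the second. Each resulting product is a term on its list.

Suppose that two members of the joint list are twins. They cannot both be inserted, because inserted copies are distinct. They cannot be the two listings of one position, or a listing and an inserted copy, because that position would be isolated. So they are the first parts of two different positions. Their variables are independent of the rest, and
$$\mathbb E_0(X_F-X_F^0)^2=2-2(1-\varepsilon)^{e_H}\le2e_*\varepsilon .$$
Each pair of twins thus improves the bound $w$ by a factor $C\varepsilon$. With $l$ such pairs, at least $2r-2l$ members are not twins. Lemma 3 gives
$$|\tilde{\mathbb E}\operatorname{tr}\mathcal D^{2r}|\le n^{1+o(1)}\sum_{l=0}^r\varepsilon^{l+4(2r-2l)}\le n^{1+o(1)}\varepsilon^r .$$
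Take $r>2/c_0$, and apply Lemma 4(b) and Markov's inequality. ∎

### Proof of Theorem 2

By Theorem 1 and $\|\Pi U-U\|\to0$,
$$\|M_b-\bar M-\theta_bUU^\top\|\to0,\tag{A.5}$$
and $U$ is independent of $\bar M$. For a fixed matrix $A$, the matrix $U^\top AU$ has mean $(\operatorname{tr}A/n)I$, and its entries have variance $O(\|A\|^2/n)$. Hence Lemma 5 gives, for $z\notin[-2,2]$,
$$U^\top(z-\bar M)^{-1}U\to m(z)I,\qquad m(z)=\int\frac{d\mu(x)}{z-x}.$$
Lemma 5 also shows that the empirical spectral law of $\bar M$ tends to $\mu$. By (A.5), so does that of $M_b$. In particular $\lambda_K(M_b)\ge2-o(1)$.

For non-real $z$, the resolvent identity yields
$$U^\top(z-M_b)^{-1}U\to\frac{m(z)}{1-\theta_bm(z)}\,I .$$
The scalar on the right is the transform of a probability law with density $\sqrt{4-x^2}/(2\pi(1+\theta_b^2-\theta_bx))$ on $[-2,2]$. This law has an atom only when $|\theta_b|>1$. The atom is then at $z_*=\theta_b+1/\theta_b$ and has mass $1-\theta_b^{-2}$. So the spectral measure of $M_b$, compressed by $U$, converges weakly to this law times $I$.

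(a) If $\theta_b\le1$ and $z>2$, then $\theta_bm(z)<1$. Hence $z-\bar M-\theta_bUU^\top$ is positive definite with high probability, and $\lambda_1(M_b)\to2$. If $|\theta_b|\le1$, the limit law has no atom. The largest atom of the compressed spectral measure then tends to zero, which is the claim about eigenvectors.

(b) By interlacing, $\lambda_K(M_b)\le2+o(1)$. The compressed measure of a small interval around $z_*$ tends to $(1-\theta_b^{-2})I$, which has rank $K-1$. So this interval contains exactly the $K-1$ leading eigenvalues, and the limit of $U^\top\hat U\hat U^\top U$ follows.

Now let $K=2$ and $\mathcal R=(z_*-\bar M)^{-1}$. The eigenvector equation and (A.5) give
$$\big\|\sqrt n\,\hat U\mp(\theta_b^2-1)^{1/2}\,\mathcal R\sigma\big\|_2=o(\sqrt n).\tag{A.6}$$
Apply (A.4) to $\mathcal R$ and $\mathcal R^2$. For all but $o(n)$ indices $i$,
$$\mathcal R_{ii}=\frac1{\theta_b}+o(1),\qquad(\mathcal R^2)_{ii}=\frac1{\theta_b^2-1}+o(1),$$
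and the off-diagonal entries in row $i$ of both matrices are $o(1)$.

Condition on $W^0$, and take two such indices $i\ne k$. By Lindeberg's theorem, $\sigma_i(\mathcal R\sigma)_i$ and $\sigma_k(\mathcal R\sigma)_k$ are asymptotically independent and normal, with mean $1/\theta_b$ and variance
$$\frac1{\theta_b^2-1}-\frac1{\theta_b^2}=\frac1{\theta_b^2(\theta_b^2-1)} .$$
By Chebyshev's inequality, the empirical law of $\sigma_i(\mathcal R\sigma)_i$ tends to this normal law. It has no atom at zero and gives mass $\Phi(-\sqrt{\theta_b^2-1})$ to the negative axis. Together with (A.6), this proves (3.2).

(c) With high probability all $\|T_H\|$ are bounded, so $b\mapsto M_b$ is Lipschitz with a bounded constant. Hence $\lambda_1(M_b)$ converges uniformly in $b$. For $\theta>1$ its limit is continuous and has the unique maximizer $\beta/\theta$. Thus $\hat b\to\beta/\theta$, and (A.5) with $b=\beta/\theta$ remains true for $M_{\hat b}$. The proof of (b) used no other property of $M_b$. ∎

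### Proof of Theorem 3

Let $\mathcal F_t$ record the pairs with $\tau_e\le t$, together with their times and weights. Take the Gaussian noise independent of everything else, and put
$$\Psi(t,u)=\mathrm I(g;\mathcal F_t,Y^{(u)}),\qquad\hat S=\mathbb E[S\mid\mathcal F_t,Y^{(u)}],\qquad\mathcal M(t,u)=\frac{\mathbb E\|S-\hat S\|_F^2}{4n}.$$
By the I-MMSE identity (Guo, Shamai and Verdú, 2005), $\partial_u\Psi=\mathcal M$. Also, $\mathcal M=O(n)$, and $\mathcal M$ is nonincreasing in $u$.

Fix $t$ in the interior of wave $j$, and put $\underline t=(j-1)/J$. Define
$$\pi(t)=\sum_H\beta_H^2e_H\underline t^{\,e_H-1},\qquad A_e=\sum_{F\ni e}\omega_F\beta_FX_{F-e}\,\mathbf 1(\tau_f\le\underline t\text{ for all }f\in F-e)\,C_F,$$
with $0^0=1$. The matrix $A_e$ is $\mathcal F_t$-measurable. The field $h_e^{(j)}$ is the sum of an $\mathcal F_t$-measurable variable and $y_e=\frac12\langle S,A_e\rangle$.

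**Step 1: A matrix estimate.** Let $Q_t=\sum_{e:\tau_e>t}y_eA_e$. We claim that, uniformly in $t$,
$$\mathbb E\,\|Q_t-(1-t)\pi(t)S/n\|\le n^{-c}.\tag{A.7}$$
Expand $Q_t$ over triples $(e,F,F')$ with $e\in F\cap F'$. From each summand with $F=F'$, subtract its $\mathbb P_0$-mean, which is $(1-t)\underline t^{\,e_F-1}\omega_F^2\beta_F^2S_FC_F$. Except on a negligible event, Lemma 1 shows that the subtracted matrices add up to $(1-t)\pi(t)S/n$, with an error of norm $O(n^{-1/2}\log n)$.

Call the remainder $Q'$, and expand $\operatorname{tr}(Q'^{\,2r})$, listing both $F$ and $F'$ at each position. The products are terms. The two copies at a position share the edge $e$, so each can be a twin only of the other. In that case $F=F'$, and the factor at this position is centered and independent of the rest. Therefore nonvanishing configurations have no twins. Lemma 3 gives $|\tilde{\mathbb E}\operatorname{tr}(Q'^{\,2r})|\le n^{1+o(1)}\varepsilon^{16r}$. Lemma 4 and a large fixed $r$ give (A.7).

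**Step 2: The information in one pair.** Given the waves of the revealed pairs, their exact times are uninformative. Hence $\Psi$ is continuous in $t$, and it is a polynomial in $t$ within each wave. An unrevealed pair is revealed at rate $1/(1-t)$, independently of $g$. By the chain rule,
$$\partial_t\Psi=\frac1{1-t}\,\mathbb E\sum_{e:\tau_e>t}\mathrm{KL}\big((1+\bar h^{(j)}_e\phi)\nu\,\big\|\,(1+\hat h_e\phi)\nu\big),$$
where $\bar h_e^{(j)}$ is the truncated field and $\hat h_e=\mathbb E[\bar h_e^{(j)}\mid\mathcal F_t,Y^{(u)}]$. Each divergence is at most $\log3$, so $0\le\partial_t\Psi\le n^2$.

By Lemma 4(a) and Markov's inequality, outside a negligible event we have $\bar h^{(j)}_e=h^{(j)}_e$ and $|h_e^{(j)}|,|\hat h_e|\le2\varepsilon/B$. The second derivative of the divergence in its first parameter $h$ is $\int\phi^2/(1+h\phi)\,d\nu$. So outside that event the divergence equals $(\frac12+O(\varepsilon))(\bar h_e^{(j)}-\hat h_e)^2$.

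All variables here are polynomially bounded, so the exceptional event and the truncation have negligible effect on expectations. Moreover,
$$\operatorname{Var}(h_e^{(j)}\mid\mathcal F_t,Y^{(u)})=\tfrac12\,\mathbb E\big[\langle S-\hat S,y_eA_e\rangle\mid\mathcal F_t,Y^{(u)}\big].$$
Up to a negligible error, we obtain
$$(1-t)\,\partial_t\Psi=\big(\tfrac14+O(\varepsilon)\big)\,\mathbb E\langle S-\hat S,Q_t\rangle .$$
The trace norm of $S-\hat S$ is at most $2Kn$, and $\mathbb E\langle S-\hat S,S\rangle=\mathbb E\|S-\hat S\|_F^2$. By (A.7),
$$\partial_t\Psi=\pi(t)\,\partial_u\Psi+O\big(n^{1-c}/(1-t)\big).\tag{A.8}$$

**Step 3: Interpolation.** Fix $u\ge0$, and differentiate $t\mapsto\Psi(t,u+\int_t^1\pi)$. Use (A.8) for $t\le1-n^{-2}$, and the bound $O(n^2)$ on the remaining interval. The total change is $O(n^{1-c}\log n)$. Since $\int_0^1\pi\to\theta^2$ and $\mathcal I_n$ is $O(n)$-Lipschitz,
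$$\Psi(1,u)=\mathcal I_n(\theta^2+u)+o(n).\tag{A.9}$$
Taking $u=0$ gives the claim for $\mathrm I(g;W,\tau)$.

**Step 4: Removing the times.** Let $\ell_\tau=\sum_e\log(1+\bar h_eX_e)$ be the log-density of $W$ given $(g,\tau)$. Define $\ell_{\tau'}$ in the same way from the independent times $\tau'$. By the chain rule and Jensen's inequality,
$$0\le\mathrm I(g;W,\tau)-\mathrm I(g;W)\le\mathrm I(\tau;W\mid g)\le\mathbb E(\ell_\tau-\ell_{\tau'}).$$
Fix $g$, and put $V=\sum_F\omega_F^2a_F^2=O(n)$. For the fields computed from either set of times, we claim that
$$\mathbb E\sum_eh_eX_e=V+o(n),\qquad\mathbb E\sum_e(h_eX_e)^2=V+o(n).\tag{A.10}$$
Apply Lemmas 3 and 4 to lists $(F)$ for the first sum and $(F,F')$ for the second. Configurations without twins contribute at most $n^{1+o(1)}\varepsilon^4=o(n)$. In the first sum, twins occur only when $\Gamma$ is a single marked version of $F$. In the second, they occur only when $F=F'$ and $\Gamma=\emptyset$. In each case the copy $F$ contributes $\omega_F^2a_F^2$ times $\kappa_F$ or $\kappa_F^2$. This proves (A.10).

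By Lemma 4(a) and (c), all $|h_eX_e|$ are at most $\varepsilon$ outside a negligible event. Expanding the logarithm, both $\ell_\tau$ and $\ell_{\tau'}$ have mean $V/2+o(n)$. This completes part (a).

**Step 5: Impossibility.** Let $K=2$. Deshpande et al. (2017) proved that $4\mathcal M(0,u)/n\to1-q(u)^2$. Here $q(u)$ is the largest solution of $q=\mathbb E\tanh(uq+\sqrt{uq}\,\zeta)$, with $\zeta$ standard normal. The function $q$ is continuous and vanishes on $[0,1]$. By (A.9) and monotonicity, for fixed $u>0$,
$$\mathcal M(1,0)\ge\frac{\Psi(1,u)-\Psi(1,0)}u\ge\mathcal M(0,\theta^2+u)-o(n).$$
If $\theta\le1$, letting $u\downarrow0$ gives $\mathcal M(1,0)\ge n/4-o(n)$. Equivalently, $\mathbb E\|\hat S\|_F^2=o(n^2)$ for $\hat S=\mathbb E[S\mid W,\tau]$. Every estimator then satisfies
$$\mathbb E\langle\hat\sigma,\sigma\rangle^2=\mathbb E\,\hat\sigma^\top\hat S\hat\sigma\le n\,\mathbb E\|\hat S\|_F=o(n^2).$$
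This proves part (b). ∎

### Proof of Proposition 1

Since $W_e=\sqrt{p(1-p)}\,(X_e+1/B)$, a positive multiple of $\bar W^H$ equals
$$\omega_H\sum_{F\cong H}\ \sum_{\emptyset\ne G'\subseteq F}B^{|G'|-e_H}X_{G'}C_F .$$
Let $\mathcal E_G$ be the part with $G'\cong G$, so that $\mathcal E_H=T_H$. We claim that, with high probability,
$$\|\mathcal E_G\|\le n^{\eta/4}\big(d(H)/d(G)\big)^{1/2}.\tag{A.11}$$

Expand $\tilde{\mathbb E}\operatorname{tr}\mathcal E_G^{2r}$ by (A.3), with $G_s\subseteq F_s$ at position $s$. No $W^0$ occurs, so averaging over the $R_e$ replaces $\xi_e$ by $X_e$. As in Lemma 3(a), the $G_s$ and the inserted copies must form a double cover, with union $\Omega$, and $|\Gamma|\le n^{o(1)}$.

The union of $\Omega$ and the $F_s$ is connected. By submodularity, its rank is at most $\operatorname{rk}\Omega+2r(\operatorname{rk}H-\operatorname{rk}G)$. Count the configurations as in the proof of Lemma 3(b), and use (A.1) and $B^{-2}\asymp p$. Those with $|\Gamma|=l$ contribute at most
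$$n^{1+o(r+l)}\,\big(d(H)/d(G)\big)^r\,n^{-\delta\Delta_l/2},$$
where $\Delta_l$ is the least value of $\Delta$ among them. At most $2r$ inserted copies are twins, so Lemma 2 gives $\Delta_l\ge\max(0,cl-Cr)$. The sum over $l$ is at most $n^{1+o(1)}(d(H)/d(G))^r$. Lemma 4 and Markov's inequality with a large fixed $r$ prove (A.11), and (a) follows.

For (b), we have $\mathcal E_{K_2}=\omega_HB^{1-e_H}\sum_eX_e\sum_{F\ni e}C_F$, with $F$ ranging over copies of $H$. Let $\mathbf 1_e$ be the indicator vector of the endpoints of $e$. By symmetry,
$$\sum_{F\ni e}C_F=\alpha_2C_e+\alpha_1\big(\mathbf 1_e\mathbf 1^\top+\mathbf 1\mathbf 1_e^\top-2\operatorname{diag}\mathbf 1_e\big)+\alpha_0(\mathbf 1\mathbf 1^\top-I),$$
where $\alpha_2\asymp n^{v_H-2}$, $\alpha_1=O(n^{v_H-3})$ and $\alpha_0=O(n^{v_H-4})$.

Theorem 1 and Lemma 5 give $\|X\|=O(\sqrt n)$. Also $\|\operatorname{diag}(X\mathbf 1)\|\le\sqrt n\|X\|$ and $|\sum_eX_e|\le n\|X\|$. So $\Pi\mathcal E_{K_2}\Pi$ equals $\Pi T_{K_2}\Pi+o(1)$ times a scalar of order $(d(H)/np)^{1/2}$. By (A.11), the other parts are of smaller order. ∎

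## B. Proof of auxiliary lemmas

### Proof of Lemma 1

By Hoeffding's inequality, $\max_i|\frac1n\sum_kS_{ik}|\le n^{-1/2}\log n$ outside a negligible event. For $i\ne j$, the $(i,j)$ entry of $\omega_H^2\sum_FS_FC_F$ is $1/n$ times the average of $S_F$ over the copies containing $i$ and $j$. The other nodes of such a copy form a uniform subset, so this average is $S_{ij}+O(n^{-1/2}\log n)$. Bound the spectral norm by the largest absolute row sum. Finally, $\omega_H^2\sum_FC_F=(\mathbf 1\mathbf 1^\top-I)/n$ exactly. ∎

### Proof of Lemma 2

Order the list in any way. Let $G_s^-$ and $G_s^+$ be the edges of $G_s$ that occur in earlier and in later members, respectively. Then $G_s^-\cup G_s^+=G_s$.

The rank is submodular, so adding $G_s$ to the earlier members raises the rank by at most $\operatorname{rk}G_s-\operatorname{rk}G_s^-$. Sum this over $s$, and do the same in the reverse order. This gives
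$$\Delta\ge\sum_s\Delta_s,\qquad\Delta_s=\operatorname{rk}G_s^-+\operatorname{rk}G_s^+-\operatorname{rk}G_s .$$

(a) By submodularity again, $\Delta_s\ge\operatorname{rk}(G_s^-\cap G_s^+)\ge|G_s^-\cap G_s^+|/\rho$. Each edge $e$ belongs to exactly $m_e-2$ of these intersections. The left side of (A.1) is therefore at most $n^{-\Delta/2}B^{\rho\Delta}$.

(b) Suppose that $G_s$ is a whole copy and both $G_s^\pm$ are nonempty. Then $\Delta_s\ge1$. If the two sets meet, this follows from the bound in (a). Otherwise they partition the edges of a 2-connected graph. Its cycle matroid is connected, so their ranks add up to more than $\operatorname{rk}G_s$.

Let $k_1$ be the number of whole copies that share edges with at least two other members. In a uniformly random order, each of them has both $G_s^\pm$ nonempty with probability at least $1/3$. Hence $\Delta\ge k_1/3$.

Any other whole copy that is not a twin shares edges with exactly one member, and is contained in it. That member is counted in $k_1$ or in $m_0$. It contains at most $e_*$ such copies, since they are edge-disjoint. Therefore $k\le k_1+e_*(k_1+m_0)$, which proves (b). ∎

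### Proof of Lemma 3

(a) If an edge is covered once in the joint list, integrating its weights gives zero. Suppose now that the joint list is a double cover, and that some value of the times makes all indicators in $\Lambda_\Gamma$ equal to one. The inserted copies are then distinct, since $\chi_{F,e}\chi_{F,e'}=0$ for $e\ne e'$.

The marked edge of an inserted copy lies in another member. That member is either in $\mathbf F$, or is an inserted copy whose own marked edge is in a strictly later wave. Iterating gives a chain to $\mathbf F$.

Let $n_j$ count the inserted copies whose marked edge is in wave $j$ or later. Marked edges are distinct, so $n_j\le e_*(m+n_{j+1})$. Thus $m+|\Gamma|\le m(1+e_*)^J$. The bound $w$ follows from $|\xi_e|\le Z_e/\varepsilon$ and $\mathbb E_0Z_e^k\le3^kB^{k-2}$ for $k\ge2$.

(b) Let $|\Gamma|=l$ and $m'=m+l$. By (A2), $m'\le n^{o(1)}$. Up to relabeling the nodes, there are at most $(Cm')^{Cm'}=n^{o(m')}$ configurations. Each has a connected union $\Omega$, and hence at most $n^{1+\operatorname{rk}\Omega}$ labelings. At least $k+l$ members are not twins, so Lemma 2(b) gives $n^{-\delta\Delta/2}\le\varepsilon^{4(k+l)}$. By (A.1), the sum is at most
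$$\sum_ln^{1+o(m+l)}\varepsilon^{-l}\varepsilon^{4(k+l)}\le n^{1+o(m)}\varepsilon^{4k}.\qquad∎$$

### Proof of Lemma 4

**Step 1: Moments of the field.** Let $2\le r\le n^{o(1)}$, and expand $(h_e^{(j)})^{2r}$ into terms on lists of $2r$ copies containing $e$. No twins occur. The terms do not involve the weight of $e$, so that edge contributes a factor $B^{m_e-2r}$ in place of $B^{m_e-2}$. The bound $w$ thus improves by $B^{2-2r}$. Lemma 3 and $B^2\le n$ give
$$\big|\tilde{\mathbb E}(Bh_e^{(j)}/\varepsilon)^{2r}\big|\le n^{2+o(r)}\varepsilon^{6r}.\tag{B.1}$$
The same proof applies to the fields computed from $\tau'$.

**Step 2: Comparing the two functionals.** Let $q_j=\mathbb P'(\max_e|h_e^{(j)}|>\varepsilon/B)$. For $f$ depending on the times and the waves up to $j$, put
$$\mathcal T_jf=\mathbb E_0\Big[f\prod_{e\text{ in wave }j}(1+h_e\xi_e)\ \Big|\ \text{times and waves before }j\Big].$$
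For each summand of $f$, the factors of the pairs on which it does not depend integrate to one. Each factor $1+h_e\xi_e$ has bounded complexity. So $\mathcal T_j$ multiplies complexity by at most a constant $A\ge1$.

Outside the event defining $q_j$, the function $\mathcal T_jf$ is the conditional expectation of $f$ under $\mathbb P'$. Also $\tilde{\mathbb E}f=\mathbb E_0\mathcal T_1\cdots\mathcal T_jf$. If $f$ has complexity at most $d$, telescoping gives
$$|\mathbb E'f-\tilde{\mathbb E}f|\le\sum_{i\le j}2n^{A^{j-i+1}d}\,q_i.\tag{B.2}$$

**Step 3: Induction over the waves.** Enlarge $A$ so that $f=\sum_e(Bh_e^{(j)}/\varepsilon)^{2r}$ has complexity at most $Ar$. Put
$$A_1=\lceil4A^2/c_0\rceil,\qquad r_j=\lceil\log n\rceil A_1^{J-j}.$$
By (A2), all $r_j$ are $n^{o(1)}$. We show by induction that $q_j\le\varepsilon^{r_j}$.

Take $r=r_j$. The function $f$ depends only on the times and the waves before $j$. Markov's inequality, (B.1) and (B.2) give
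$$q_j\le\varepsilon^{2r_j}+\sum_{i<j}2n^{(A^{j-i+1}-c_0A_1^{j-i})r_j}\le\varepsilon^{2r_j}+2Jn^{-3r_j}\le\varepsilon^{r_j}.$$
So $\sum_jq_j$ is negligible. The densities of $(\tau,W)$ under the model and under $\mathbb P'$ agree wherever all $|h_e|\le\varepsilon/B$. This proves (a).

Inserting $q_i\le\varepsilon^{r_i}$ into (B.2), with $j=J$ and bounded $d$, proves (b). Part (c) follows from (b) and (B.1) with arbitrarily large fixed $r$. ∎

### Proof of Lemma 5

Put $Y_F=b_F\omega_FX^0_FC_F$, so that $M^0=\sum_FY_F$. By (A1), $\|Y_F\|\le Cn^{-\delta/2}$.

**Step 1: Classifying the steps of a walk.** A *closed walk at $i$* is a sequence $i=i_0,F_1,i_1,\dots,F_m,i_m=i$, in which $i_{s-1}\ne i_s$ are nodes of the copy $F_s$. Its weight is $|\mathbb E\prod_sb_{F_s}\omega_{F_s}X^0_{F_s}|$. The weight vanishes unless the copies form a double cover, which we now assume. We also assume that $m\le2\lceil\log^2n\rceil$, and that $F_s=F_{s+1}$ for at most three values of $s$.

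Let $F_s$ have $v_s$ nodes. Let $V_s^-$ be those that equal $i_0$ or occur in an earlier copy. Let $V_s^+$ be those that equal $i_m$ or occur in a later copy. Every edge of $F_s$ lies inside $V_s^-$ or inside $V_s^+$. Since $F_s$ is connected, these two sets meet. Counting the nodes of the union forwards and backwards gives
$$\Delta=\sum_s\big(|V_s^-\cap V_s^+|-1\big).\tag{B.3}$$

Call step $s$ *irregular* if $|V_s^-\cap V_s^+|\ge2$. Otherwise, since $F_s$ has no cut vertex, one of the two sets contains the other. There are then two possibilities.

* If $V_s^-=\{i_{s-1}\}$, the step is *opening*. It is the first use of each of its edges.
* If $V_s^+=\{i_s\}$, the step is *closing*. It is the last use of each of its edges, and of each of its nodes other than $i_s$.

Let $D$ be the number of irregular steps, so that $D\le\Delta$. Put
$$\mathcal W^-=\prod_{s\text{ opening}}b_{F_s}^2\omega_{F_s}^2\prod_{s\text{ irregular}}n^{-(v_s-|V_s^-|)} .$$
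Define $\mathcal W^+$ likewise, using the closing steps and the sets $V_s^+$. By (B.3), Lemma 2(a) and (A1), the weight of the walk is at most
$$C^Dn^{-\Delta/2}B^{\rho\Delta}\sqrt{\mathcal W^-\mathcal W^+}\le(Cn^{-\delta/2})^D\,\frac{\mathcal W^-+\mathcal W^+}2.\tag{B.4}$$

**Step 2: Counting the walks.** We show that the sum of $\mathcal W^-$ over the walks at $i$ with $D$ irregular steps is at most $(Cm)^{C(D+1)}$. Reversing the walks gives the same bound for $\mathcal W^+$.

First suppose that an opening step $s$ is followed by a closing step. We claim that $F_{s+1}=F_s$. All edges of $F_{s+1}$ were used before, and $F_s$ meets the earlier copies only at $i_{s-1}$. Since $F_{s+1}$ contains $i_s$ and has no cut vertex, $F_{s+1}\subseteq F_s$. If the inclusion were strict, 2-connectivity would give two nodes of $F_{s+1}$ incident with $F_s\setminus F_{s+1}$. One of them differs from $i_{s+1}$ and never returns. An edge at that node would be used only once, a contradiction.

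There are thus at most three such transitions. Together with the irregular steps, they cut the walk into at most $D+4$ intervals. Each interval is a run of closing steps followed by a run of opening steps. So there are at most $(Cm)^{C(D+1)}$ sequences of step types.

Call a closing step $s$ *forced* if step $s+1$ is also closing and no node of $F_s$ belongs to the copy of an irregular step. If two consecutive steps $s,s+1$ are closing, every node of $F_s$ makes its last appearance in one of them. Hence at most $D+4+2v_*D$ closing steps are not forced.

A forced step $s$ is determined by the earlier part of the walk. To see this, let $O$ be the graph of the edges used exactly once before step $s$. Every edge at a node of $F_s$ is used exactly twice in the walk, once in an opening step and once in a closing step. So $F_s\subseteq O$, and no node of $F_s$ other than $i_s$ meets $O\setminus F_s$. The node $i_s$ does meet $O\setminus F_s$, through $F_{s+1}$. Therefore $F_s$ is the unique block of $O$ containing $i_{s-1}$, and $i_s$ is its unique node of attachment.

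Now fix the step types and the set of forced steps, and sum $\mathcal W^-$ one step at a time.

* An opening step contributes at most $\sum_Hb_H^2\omega_H^2(n-1)D_H\le1$.
* A forced step contributes at most $1$.
* Any other closing step uses only nodes already seen, so it has at most $(Cm)^C$ choices.
* An irregular step with $k$ new nodes has at most $(Cm)^Cn^k$ choices, each with factor $n^{-k}$.

This proves the bound. By (B.4), the total weight of our walks at $i$ satisfies
$$\sum_{\text{all walks}}\text{weight}\le(Cm)^C,\qquad\sum_{\text{walks with }D\ge1}\text{weight}\le(Cm)^Cn^{-\delta/2}.\tag{B.5}$$

**Step 3: Sums of powers.** Let $\Sigma_k=\sum_FY_F^k$. The matrix $C_F^2$ equals $(v_F-2)C_F$ plus $v_F-1$ times the identity on the nodes of $F$. Hence, in spectral norm,
$$\mathbb E\Sigma_2=I+\alpha\mathbf 1\mathbf 1^\top/n+O(1/n),\qquad\alpha=\sum_Hb_H^2(v_H-2).$$
Expand $\operatorname{tr}(\Sigma_2-\mathbb E\Sigma_2)^{2r}$, listing each copy twice. Configurations with twins vanish, because $(X^0_F)^2-1$ is centered. Lemma 3 with $\Gamma=\emptyset$ and a large fixed $r$ shows that $\|\Sigma_2-\mathbb E\Sigma_2\|\to0$. For $k\ge3$ we then have $\|\Sigma_k\|\le\max_F\|Y_F\|^{k-2}\|\Sigma_2\|\to0$.

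**Step 4: The norm.** Let $\mathcal B$ be the block matrix, indexed by copies, with $\mathcal B_{F,F'}=Y_{F'}\mathbf 1(F\ne F')$. Take $\ell=\lceil\log^2n\rceil$. Expanding $\|\mathcal B^\ell\|_F^2$ gives closed walks of length $2\ell$ with one consecutive repetition. So $\mathbb E\|\mathcal B^\ell\|_F^2\le n^C$ by (B.5). For fixed $x\in(0,1)$, the spectral radius of $\mathcal B$ is therefore below $1/x$ with high probability.

On that event, the symmetric matrix
$$\mathcal G(z)=I-\sum_FzY_F(I+zY_F)^{-1}$$
is nonsingular for real $|z|\le x$. Indeed, if $\mathcal G(z)y=0$ with $y\neq0$, the vectors $y_F=(I+zY_F)^{-1}y$ satisfy
$$z\sum_{F'\ne F}Y_{F'}y_{F'}=y-zY_Fy_F=y_F,$$
so $1/z$ would be an eigenvalue of $\mathcal B$. Since $\mathcal G(0)=I$, the matrices $\mathcal G(\pm x)$ are positive definite.

The identity $zY(I+zY)^{-1}=zY-z^2Y^2(I+zY)^{-1}$ now gives
$$\pm xM^0\preceq I+(1+o(1))x^2\Sigma_2 .$$
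By Step 3, $\|M^0\|\le C$ and $\|\bar M\|\le x+1/x+o(1)$. Let $x\uparrow1$.

**Step 5: The entries.** Let $N_0=I$. For fixed $\ell\ge1$, let $N_\ell$ be the sum of $Y_{F_1}\cdots Y_{F_\ell}$ over the lists in which consecutive copies differ.

Expanding $\sum_j(N_\ell)_{ij}^4$ gives closed walks made of four segments, $i\to j\to i\to j\to i$. The second segment contains an irregular step. Otherwise, by Step 2, either its first step is closing or all its steps are opening. The former is impossible because $j$ returns, and the latter because $i$ was seen before. By (B.5), $\mathbb E\sum_j(N_\ell)_{ij}^4\le Cn^{-\delta/2}$. Hence $[N_\ell]\to0$.

In the product $\Sigma_kN_{\ell+1-k}$, separate the summands according to whether the first two copies coincide. The alternating sum over $k$ telescopes, giving
$$N_{\ell+1}=\sum_{k=1}^{\ell+1}(-1)^{k-1}\Sigma_kN_{\ell+1-k}.$$
Let $P_0=1$, $P_1(x)=x$ and $P_{\ell+1}=xP_\ell-P_{\ell-1}$ be the orthogonal polynomials of $\mu$. The matrix $\Sigma_1-\bar M$ has bounded norm and rank at most two. By Step 3 and induction, $N_\ell-P_\ell(\bar M)$ is a matrix of bounded rank and norm, plus a matrix of vanishing norm.

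Since $[A]\le\min(\|A\|,n^{-1/2}\|A\|_F)$, we get $[P_\ell(\bar M)]\to0$ for $\ell\ge1$. Also $\int P_\ell\,d\mu=0$, so (A.4) holds for polynomials. Step 4 and the Weierstrass theorem extend it to continuous $f$. ∎
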